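# Missed and Misplaced Change-Points after Prewhitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum score statistic, over an interior range of change-points, when serial dependence is removed by a model fitted under the hypothesis of no change. For an autoregression of fixed order $p$, short memory noise and a nondegenerate signal with $p$ derivatives, one formula describes the statistic at all amplitudes of larger order than $T^{-1/2}$. The statistic falls back to a finite constant at $p$ different orders of amplitude. For $p=1$ and a single change of slope of fixed size per observation, the estimated change-point approaches a point whose odds are three times or one third the true odds. No fixed number of refits corrects this. If an ARMA(1,1) model is fitted by conditional maximum likelihood and the noise is Gaussian and sufficiently weakly correlated, the same displacement occurs for bounded signals, and the residual CUSUM test has limiting power zero against a fixed jump at the usual levels. For $p=1$ we find how far the estimated autocorrelation must be kept from one to restore consistency.

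## 1. Introduction.

We ask what becomes of a local signal when the data are prewhitened by a model fitted as if the signal were absent. The observations are

$$Y_u=\alpha+\beta u/T+\xi g_T(u)+\eta_u,\qquad u=1,\dots,T, \tag{1}$$

together with the initial values needed for lags. Here $\eta$ is stationary noise, $g_T(u)\approx g(u/T)$ is the shape of the signal, and $\xi>0$ may depend on $T$. We write $\mu=\xi T^{1/2}$.

The leading example is the broken line model of Fang and Siegmund (2020),

$$Y_u=\rho Y_{u-1}+\alpha'+\beta'u/T+(1-\rho)\xi f_{t_0}(u/T)+\epsilon_u, \tag{2}$$

where $f_t(x)=(x-t)^+$, $|\rho|<1$, and the $\epsilon_u$ are independent standard normal. Started in its stationary regime, this is (1) with $g_T(u)=(1-\rho)\sum_{i\ge0}\rho^if_{t_0}[(u-i)/T]$.

Their score statistic $Z_t$ uses the estimator of $\rho$ computed under $\xi=0$. They observe that this estimator is biased upward and costs power, but report that the value used for $\rho$ appears to matter little for location. They also conjecture a $\chi^2_1$ approximation for $\max_tZ_t^2-Z_{t_0}^2$, from which they obtain a confidence region. Our question is where $Z_t^2$ actually attains its maximum.

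Loss of power has a considerable literature. Perron (1990) showed that a neglected shift biases an autoregressive estimate toward one. Vogelsang (1997, 1999), Crainiceanu and Vogelsang (2007) and Deng and Perron (2008) found and explained power functions that decrease as the change grows. Casini, Deng and Perron (2021) give a general theory of the underlying bias in sample autocovariances. Tests based on ARMA residuals were developed by Bai (1993), Robbins et al. (2011) and Robbins, Gallagher and Lund (2016). For the resemblance of shifts to unit roots in ARIMA and GARCH models, see Chen and Tiao (1990) and Hillebrand (2005).

We show that the known decline in power is the first stage of a repeating pattern. As the amplitude grows further the power returns, but the fitted filter has by then replaced the signal by the part of its derivative that is orthogonal to it. The test rejects and points to the wrong place. A moving average term can bring this about even when $\xi$ is fixed. To our knowledge the repeating pattern, the limiting locations and the ARMA limits below are new.

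Section 2 contains the general approximation for autoregressions. Section 3 applies it to a change of slope and to iterated estimation of $\rho$. Section 4 treats ARMA(1,1) fits. Section 5 gives a remedy for $p=1$ and determines when the conjectured $\chi^2$ limit holds.

## 2. Basic Calculations for Autoregressive Prewhitening.

Let $B$ be the lag operator and $\Delta=1-B$. We identify vectors with step functions on $(0,1]$, so that $\langle x,y\rangle=T^{-1}\sum_1^Tx_uy_u$, with norm $\|x\|$. Let $P$ be the projection that removes a linear trend, and put

$$\|h\|_V=\max|h_u|+\sum|h_u-h_{u-1}|,\qquad \|x\|_*=\sup\{\langle x,h\rangle:\|h\|_V\le1\}.$$

Then $\|x\|_*\le\|x\|$, and summation by parts gives $\|x\|_*\le T^{-1}\max_n|\sum_1^nx_u|$. The map $P$ is bounded in all three norms, and $\|x-Px\|\le C\|x\|_*$.

Regress $Y_u$ on $1,u,Y_{u-1},\dots,Y_{u-p}$, where $p$ is fixed. Let $R$ be the residual vector and $\hat\sigma=\|R\|$. The standardized score for a unit vector $h=Ph$ is

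$$Z(h)=T^{1/2}\langle R,h\rangle/\hat\sigma.$$

An approximation to $R/\hat\sigma$ in $\|\cdot\|_*$ therefore applies simultaneously to all contrasts with bounded $\|h\|_V$. We use the following conditions.

**(N)** The noise is stationary and ergodic, with mean zero, finite variance and nonsingular covariance matrices, and $\max_{n\le T}|\sum_1^n\eta_u|=O_p(T^{1/2})$.

**(S$_d$)** For $0\le k\le d$, the sequence $T^k\Delta^kg_T$, initial values included, is bounded in $\|\cdot\|_V$ and converges in $L^2$ to $g^{(k)}$. The functions $1,x,g^{(0)},\dots,g^{(d)}$ are linearly independent.

A broken line with at least one knot satisfies (S$_1$), as does the signal in (2). A bump shaped like a normal density satisfies (S$_d$) for every $d$.

Apply the Gram–Schmidt process to $G_k=PT^k\Delta^kg_T$, $k=0,\dots,d$. Call the resulting unit vectors $e_k$, and put $n_k=\langle G_k,e_k\rangle>0$. These converge, and we use the same letters for their limits. Let $K_{j,m}=\mathbf 1'\Sigma^{-1}\mathbf 1$, where $\Sigma$ is the covariance matrix of $m$ consecutive values of $\Delta^j\eta$, and let $K_{j,0}=0$. Define $c_j\ge0$ by

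$$c_j^2=\frac1{1+S_jK_{j,p-j}}-\frac1{1+S_jK_{j,p-j+1}},\qquad S_j=\xi^2T^{-2j}n_j^2. \tag{3}$$

The following interpretation is a form of the classical point mass formula for orthogonal polynomials on the circle (cf. Simon, 2005).

**Proposition 1.** Let $\psi$ minimize $\operatorname{Var}[\psi(B)\Delta^j\eta_u]+S_j\psi(1)^2$ among polynomials of degree at most $p-j$ with $\psi(0)=1$, and let $\sigma^2$ be the minimum. Then $c_j=S_j^{1/2}\psi(1)/\sigma$. Moreover $K_{j,m}$ is strictly increasing in $m$.

*Proof.* For any stationary sequence with nonsingular covariance matrices, the Cholesky factorization gives $K_{m+1}-K_m=\psi_m(1)^2/\sigma_m^2$. Here $\psi_m$ and $\sigma_m^2$ are the prediction error filter and variance of order $m$. The filter has no zeros in the closed unit disc, so $\psi_m(1)>0$. Apply this to $\Delta^j\eta$, and then to $\Delta^j\eta$ plus an independent random constant of variance $S_j$. By the Sherman–Morrison formula, adding the constant replaces $K$ by $K/(1+S_jK)$. ∎

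With $D_j=\xi T^{-j}$, it follows that

$$c_j\asymp\min(D_j,1/D_j)\quad(j<p),\qquad c_p\asymp\min(D_p,1). \tag{4}$$

**Theorem 1.** Assume (N), (S$_d$) for some $d\le p$, and $\mu\to\infty$. If $d<p$, assume also that $\xi=o(T^{d+1/2})$. Then

$$\Big\|R/\hat\sigma-\sum_{j=0}^dc_je_j\Big\|_*=o_p\big(\max_jc_j\big). \tag{5}$$

*Proof.* Write the filter as $\sum_0^pa_k\Delta^k$ with $\sum a_k=1$. Its residual is $R(a)=w(a)+N(a)$, where

$$w(a)=\sum_{k\le d}a_kD_kG_k,\qquad N(a)=\sum_{k\le p}a_kN_k.$$

Here $N_k=P\Delta^k\eta$ for $k\le d$, and $N_k=P\Delta^k(\eta+\xi g_T)$ for $k>d$. In the latter case $\sum_u|\xi\Delta^kg_T(u)|=O(D_d)=o(T^{1/2})$. Since also $\max|\eta_u|=o_p(T^{1/2})$, we have

$$\|N_0\|_*=O_p(T^{-1/2}),\qquad\|N_k\|_*=o_p(T^{-1/2})\quad(k\ge1). \tag{6}$$

By the ergodic theorem $\langle N_k,N_l\rangle\to\Gamma_{kl}=\mathbb E(\Delta^k\eta_0\,\Delta^l\eta_0)$, and $\Gamma$ is positive definite. Moreover $\|w\|_V\asymp\|w\|\asymp\max_{k\le d}|a_k|D_k$. Hence, uniformly in $a$,

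$$\|R(a)\|^2=[1+o_p(1)]\,[\|w(a)\|^2+a'\Gamma a]. \tag{7}$$

From now on $a$ is the fitted value. By passing to subsequences we may assume that every $D_k$ has a limit in $[0,\infty]$.

Suppose first that $D_p\to\infty$, which requires $d=p$. There is a trial filter whose lower coefficients are $O(1/T)$ and for which $w$ is a multiple of $e_p$. Thus $\hat\sigma\le D_p[n_p+o_p(1)]$. By (7), $a_k\to0$ for $k<p$, so $a_p\to1$ and $\langle w,e_p\rangle\sim D_pn_p$. Therefore $\|R/\hat\sigma-e_p\|\to0$, which is (5).

Otherwise let $j\le\min(p,d+1)$ be the first index for which $D_j$ has a finite limit, and put $S=\lim S_j$. If $j=d+1$, put $S=0$ and omit all terms below that contain $D_j$ or $e_j$. Let $a^*$ minimize $a'\Gamma a+Sa_j^2$ subject to $\sum a_k=1$ and $a_0=\dots=a_{j-1}=0$. Call the minimum $\sigma_*^2$.

A change of order $1/T$ in $a^*$ cancels the component of $a_j^*D_jG_j$ along $G_0,\dots,G_{j-1}$. Hence $\hat\sigma^2\le\sigma_*^2+o_p(1)$. By (7), $a$ and $\|w\|$ are $O_p(1)$, and $a_k\to0$ for $k<j$. Since $\|w\|^2\ge Sa_j^2+o_p(1)$, strict convexity gives $a\to a^*$ and $\hat\sigma\to\sigma_*$.

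Put $b_T=D_j+1/D_{j-1}$, omitting the second term if $j=0$. By (4), $b_T\asymp\max c_k$. We claim that $\|N(a)\|_*=o_p(b_T)$. For $j=0$ this follows from (6) and $\mu\to\infty$. For $j\ge1$ it follows from (6), since $a_0\to0$ and eventually $b_T\ge T^{-1/2}$.

It remains to find the coordinates of $w$. Directly from its definition,

$$\langle w,e_j\rangle=a_j^*D_jn_j+o_p(b_T),\qquad\langle w,e_k\rangle=o_p(b_T)\quad(k>j).$$

For $k<j$ we use the Lagrange equations $\langle R,D_kG_k+N_k\rangle=\hat\sigma^2$, which give

$$D_k\langle R,G_k\rangle\to\sigma_*^2-(\Gamma a^*)_k.$$

Denote the limit for $k=j-1$ by $\omega$. Then $\langle w,e_k\rangle=o_p(b_T)$ for $k<j-1$, and $\langle w,e_{j-1}\rangle=\omega S_{j-1}^{-1/2}+o_p(b_T)$. Thus, in $\|\cdot\|_*$,

$$R/\hat\sigma=\frac{\omega}{\sigma_*S_{j-1}^{1/2}}\,e_{j-1}+\frac{a_j^*S_j^{1/2}}{\sigma_*}\,e_j+o_p(b_T), \tag{8}$$

where the first term is absent if $j=0$.

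By Proposition 1 the second coefficient is asymptotic to $c_j$. If $S>0$, both the first coefficient and $c_{j-1}$ are $o(b_T)$. If $S=0$, let $\bar a$ and $\bar\sigma^2$ be the coefficients of the optimal filter and the minimum in Proposition 1, applied with $j-1$ in place of $j$. As $S_{j-1}\to\infty$ they converge to $a^*$ and $\sigma_*^2$. The corresponding Lagrange equation is

$$S_{j-1}\bar a_{j-1}=\bar\sigma^2-(\Gamma\bar a)_{j-1}\to\omega,$$

so $S_{j-1}^{1/2}c_{j-1}\to\omega/\sigma_*$. All other $c_k$ are $o(b_T)$ by (4). ∎

By (4) and (5), the largest scores are of order $T^{1/2}$ when $\xi\asymp1,T,\dots,T^d$. Between these peaks are blind spots.

**Corollary 1.** Assume (N) and (S$_d$), with $1\le j\le d\le p$, and let $\xi\sim\zeta T^{j-1/2}$ with $0<\zeta<\infty$. Put

$$\kappa_j=n_j/n_{j-1},\qquad y^2=2\zeta^2n_{j-1}n_j(K_{j,p-j+1}-K_{j,p-j}),\quad y>0.$$

Then, uniformly over contrasts with bounded $\|h\|_V$,

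$$Z(h)=(\kappa_j/2)^{1/2}\langle y^{-1}e_{j-1}+ye_j,h\rangle+o_p(1). \tag{9}$$

*Proof.* By (3), $Tc_j^2\to\kappa_jy^2/2$. In view of (8), it suffices to prove $\omega a_j^*=\sigma_*^2/2$.

Write the limiting filter as $\psi(B)\Delta^j$, so that $a_j^*=\psi(1)$. Put $X=\Delta^{j-1}\eta$ and $U=\psi(B)X$. Then $\Delta U_u$ is the error in predicting $\Delta X_u$ from its $p-j$ preceding values. Hence

$$\omega=\mathbb E[\Delta U_u(\Delta X_u-X_u)]=-\mathbb E(X_{u-1}\Delta U_u).$$

The variable $U_{u-1}-\psi(1)X_{u-1}$ is a linear combination of those preceding values, and so is uncorrelated with $\Delta U_u$. By stationarity, $\omega\psi(1)=-\mathbb E(U_{u-1}\Delta U_u)=\sigma_*^2/2$. ∎

**Remarks.** (i) The noise and the order $p$ determine where a blind spot lies, but its depth depends only on the shape of the signal. At $y=1$ every score in (9) is at most $\kappa_j^{1/2}+o_p(1)$ in absolute value.

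(ii) For fixed $\xi$, $Z(e_0)^2/T\to c_0^2$. By (3) these limits telescope when summed over $p=0,1,\dots$. The sum is exactly one, because $K_{0,p}\to\infty$ by the mean ergodic theorem. The different orders thus share a fixed total of evidence, whatever the amplitude.

## 3. A Single Change of Slope.

Let $g=f_{t_0}$, $\tau=t_0(1-t_0)$ and $\operatorname{odds}(t)=t/(1-t)$. Define $t_\pm$ by

$$\operatorname{odds}(t_\pm)=3^{\pm1}\operatorname{odds}(t_0).$$

We search a fixed compact interval $I\subset(0,1)$ containing $t_-$ and $t_+$. Put $h_t=Pf_t/\|Pf_t\|$ and $Z_t=Z(h_t)$, and let $\hat t$ maximize $Z_t^2$ over $I$. The confidence region of Fang and Siegmund is

$$\mathcal C=\{t\in I:Z_t^2\ge Z_{\hat t}^2-c\},$$

where $c$ is a $\chi_1^2$ quantile. It covers $t_0$ when $\Lambda=Z_{\hat t}^2-Z_{t_0}^2\le c$.

**Proposition 2.** Let $x=\log[\operatorname{odds}(t)/\operatorname{odds}(t_0)]$, $q=e^{-|x|}$ and $r(x)=q^{1/2}(3-q)/2$. In the limit, uniformly on $I$,

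$$\langle e_0,h_t\rangle=r(x),\qquad\langle e_1,h_t\rangle=2r'(x)/\sqrt3,\qquad n_0^2=\tau^3/3,\qquad n_1^2=\tau/4.$$

*Proof.* Integration gives, for $s\le t$,

$$\langle Pf_s,Pf_t\rangle=s^2(1-t)^2[3t(1-s)-s(1-t)]/6.$$

This yields the first and third formulas. Since $Pg'=-\partial Pf_{t_0}/\partial t_0$, we have $n_1e_1=-n_0\dot h_{t_0}$. Finally $r''(0)=-3/4$, so $\|\dot h_{t_0}\|=\sqrt3/(2\tau)$, while $\langle\dot h_{t_0},h_t\rangle=-r'(x)/\tau$. ∎

The function $r$ is the familiar correlation of integrated Brownian motion in logarithmic time.

**Theorem 2.** Assume (N), (S$_1$) with $g=f_{t_0}$, $p\ge1$ and $\mu\to\infty$. If $p\ge2$, assume $\xi=o(T^{3/2})$. Suppose that

$$\tau^2\xi^2(K_{1,p}-K_{1,p-1})/T\to v\in[0,\infty].$$

The following limits hold in probability.

(i) If $v=0$, then $Z_{\hat t}^2\to\infty$ and $\hat t\to t_0$.

(ii) If $0<v<\infty$, then

$$Z_{\hat t}^2\to\frac{(v+3)^3}{36\tau v(v+1)},\qquad\frac{\operatorname{odds}(\hat t)}{\operatorname{odds}(t_0)}\to\frac{v+3}{3v+3},\qquad\Lambda\to\frac{v(v+9)}{36\tau(v+1)}.$$

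(iii) If $v=\infty$, then $Z_{\hat t}^2\sim Tc_1^2/9\to\infty$. Every neighborhood of $\{t_-,t_+\}$ contains the whole of $\mathcal C$ with probability tending to one.

*Proof.* In case (i), $c_1/c_0\to0$ and $T^{1/2}c_0\to\infty$. The claim follows from Theorem 1, since $r$ has its unique maximum at 0.

For $\nu\ge1$ put $F_\nu=(\nu-1)r/2+r'$. On $x\le0$,

$$F_\nu=q^{1/2}[3\nu-(\nu+2)q]/4.$$

This has its unique maximum at $q=\nu/(\nu+2)$, where $F_\nu^2=\nu^3/[4(\nu+2)]$. For $x>0$ we have $|F_\nu(x)|\le F_\nu(-x)$, with strict inequality unless $\nu=1$.

In case (ii), $v=\sqrt3y^2$, and (9) says that $Z_t\to[v/(3\tau)]^{1/2}F_{1+3/v}(x)$ uniformly. The three limits follow by substitution.

In case (iii), $c_0/c_1\to0$ and $T^{1/2}c_1\to\infty$ by (4). Thus $Z_t/(T^{1/2}c_1)\to2F_1(x)/\sqrt3$ uniformly. The absolute value of this limit attains its maximum, $1/3$, exactly at $x=\pm\log3$. ∎

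**Example.** Take $p=1$, $t_0=1/2$ and white noise of unit variance, so that $v=\lim\xi^2/(32T)$. With the threshold 2.84 used in Fang and Siegmund's simulations, the limiting power is zero whenever $3.6\le\lim\xi/T^{1/2}\le45$. The smallest limit of $\max|Z_t|$ is 1.38, at $v=2+\sqrt7$.

If instead the change of slope per observation, $\xi/T$, is held fixed, the test rejects and puts the change near $1/4$ or $3/4$. At $3/4$ the reported change also has the wrong sign.

### 3.1 Re-estimation of $\rho$.

Fang and Siegmund suggest refitting the linear model with the detected knot included, and searching again with the new value of $\rho$. Let $p=1$ and $\hat t_0=\hat t$. Given $\hat t_k$, estimate $\rho$ by regressing $Y$ on $BY$, a linear trend and $f_{\hat t_k}$. Let $\hat t_{k+1}$ maximize $|\langle Y-\rho BY,h_t\rangle|$ over $I$.

**Proposition 3.** Let $p=1$. In cases (ii) and (iii) of Theorem 2, for each fixed $k$,

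$$\big|\log[\operatorname{odds}(\hat t_k)/\operatorname{odds}(t_0)]\big|\to\log(1+2/\nu_k)>0$$

in probability, where

$$\nu_0=1+3/v,\qquad\nu_{k+1}=\nu_k+1+\frac{\nu_k+3(\nu_k+2)^3/v}{3\nu_k+8}.$$

*Proof.* Put $E=PBY/\|PBY\|$. Then $E\perp R$, and $E\to e_0$ because $\xi\to\infty$. Changing $\rho$ replaces $R$ by $R+zE$ for a real $z$. With a knot at $s$, the residual mean square is $\|R\|^2+z^2-\langle R+zE,h_s\rangle^2$. It is least at

$$z=\langle R,h_s\rangle\langle E,h_s\rangle/(1-\langle E,h_s\rangle^2).$$

Suppose that $s$ approaches the left maximizer of $F_{\nu_k}$. The new profile is then asymptotically proportional to $F_\nu$, where

$$\nu-1=(\nu_0-1+2rr')/(1-r^2).$$

At $q=\nu_k/(\nu_k+2)$ we have

$$2rr'=\frac{3\nu_k(\nu_k+3)}{(\nu_k+2)^3},\qquad1-r^2=\frac{3\nu_k+8}{(\nu_k+2)^3},$$

so $\nu=\nu_{k+1}$. If $v=\infty$ and $\hat t_0$ is near $t_+$, the same argument applies after reflection in $x$. ∎

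For $t_0=1/2$ and $v=\infty$, the successive limits are $0.250,\ 0.338,\ 0.382,\ 0.408,\dots$, or their mirror images. The limiting error after $k$ refits is asymptotic to $3/(8k)$.

## 4. A Moving Average Term.

So far the displacement requires large $\xi$. A more flexible noise model removes this requirement. Suppose that we fit

$$Y_u-\rho Y_{u-1}-m_u=\varepsilon_u-\theta\varepsilon_{u-1},\qquad u=1,\dots,T. \tag{10}$$

Here $m$ is a linear trend, $\rho$ is real, and $\theta_-\le\theta\le1$ for a fixed $\theta_-\in(-1,0]$. We maximize the likelihood that treats $Y_0$ as fixed and $\varepsilon_0,\dots,\varepsilon_T$ as independent $N(0,\sigma^2)$.

Write $|\cdot|$ and a dot for the Euclidean norm and inner product on $\mathbb R^{T+1}$. The fit minimizes

$$|\varepsilon|^2\Big(\sum_{i=0}^T\theta^{2i}\Big)^{1/T}$$

subject to (10). In this section $R$ is the minimizing $\varepsilon$, and $\hat\sigma^2=|R|^2/T$.

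**Theorem 3.** Let $\eta$ be stationary Gaussian with mean zero, unit variance and autocorrelations $\varphi_i$, where $\sum i|\varphi_i|<\infty$. Put $\varphi=\sum_{i\ge1}\varphi_i$. There is an $\epsilon_0\in(0,1/4]$, depending only on $g$ and $\theta_-$, for which the following holds. Suppose that $\mu\ge T^a$ for some $a>0$ and that

$$\sum_{i\ge1}|\varphi_i|\le\epsilon_0\min(1,\xi). \tag{11}$$

(i) If (S$_1$) holds and $\xi=o(T)$, then in $\|\cdot\|_*$

$$T^{1/2}R/\hat\sigma=[(1-2\varphi)n_1\mu/4]^{1/3}\,[e_1+o_p(1)].$$

In particular, for $g=f_{t_0}$, every neighborhood of $\{t_-,t_+\}$ contains $\mathcal C$ with probability tending to one.

(ii) Let the trend be a constant in both (1) and (10). Let $g_T(u)=I\{u\ge u_0\}$, where $u_0/T\to t_0\in(0,1)$, and suppose $\xi=o(T^{1/2})$. Then

$$\frac1{\hat\sigma T^{1/2}}\max_{n\le T}\Big|\sum_{u=1}^nR_u\Big|\to\frac{1-\varphi}{(1-2\varphi)^{1/2}}\quad\text{in probability}.$$

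**Remarks.** (i) White noise always satisfies (11). For each fixed $\xi$, so do the processes in an open set of ARMA(1,1) parameters. The failure therefore occurs for correctly specified, identifiable noise models.

(ii) For white noise the limit in part (ii) is 1, whatever the size and position of the jump in the stated range. The limit is always below 1.07, while the 5% point of Kolmogorov's distribution is 1.36. The power of the CUSUM test thus tends to zero.

*Proof of Theorem 3.* We first treat the two parts together.

*The sum of squares.* Put $\lambda=T(1-\theta)$, $\gamma=T(1-\rho)$, $\ell=\max(\lambda,1)$ and $X_u=T^{-1}\sum_{i=1}^u\theta^{i-1}\eta_{u-i}$. The solutions of (10) are $\varepsilon=\eta+x$ with $x=(\gamma-\lambda)X+s$, where $s$ is any solution of

$$(T\Delta+\lambda B)s=\xi(T\Delta+\gamma B)g_T+\text{trend}. \tag{12}$$

For given $\theta$, every such $s$ belongs to the space of vectors for which $(1-\theta B)s$ lies in the span of $\Delta g_T$, $Bg_T$ and the trends. This space has dimension at most five. Let $\Pi$ be the projection onto it, and put $\varphi(\theta)=\sum_{i\ge1}\theta^{i-1}\varphi_i$.

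We write $\tilde O$ for a bound up to a power of $\log T$, valid for all parameter values on a single event whose probability tends to one. Then

$$|\Pi\eta|=\tilde O(1),\qquad|\Pi X|=\tilde O(1/\ell),\qquad\max|X_u|=\tilde O((T\ell)^{-1/2}),$$

$$\eta\cdot X=\varphi(\theta)+\tilde O(\ell^{-1/2}),\qquad|X|^2=\frac{1+2\theta\varphi(\theta)}{(1+\theta)\ell}+\tilde O(\ell^{-3/2}). \tag{13}$$

To see this, write $X=M\eta$. The matrix $M$ has operator norm $O(1/\ell)$ and Frobenius norm $O(\ell^{-1/2})$, and the covariance matrix of $\eta$ has bounded operator norm. The means of the last two quantities equal the displayed leading terms, with errors $O(1/T)$ and $O(\ell^{-2})$.

For fixed $\theta$, apply Gaussian tail bounds and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the form

$$\mathbb P\{|\eta'A\eta-\mathbb E\eta'A\eta|>y\|A\|_F\}\le2e^{-y/C},\qquad y\ge1.$$

With $y=\log^2T$, these give (13) outside an event of probability smaller than any power of $T$.

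When $|\eta|^2\le2T$, all the quantities are Lipschitz in $\theta$ with constants polynomial in $T$. For $\Pi$ this holds because $s\mapsto(s_0,(1-\theta B)s)$ maps its range onto a fixed space, has norm at most 2, and has an inverse of norm at most $T+1$. A union bound over a polynomial grid now proves (13).

With $z=(\lambda-\gamma)/\ell^{1/2}$, it follows that $Q=|\varepsilon|^2-|\eta|^2$ satisfies

$$Q=|s|^2+\frac{1+2\theta\varphi(\theta)}{1+\theta}z^2-2\varphi(\theta)\ell^{1/2}z+\tilde O\{(|s|+|z|)(1+|z|\ell^{-1/2})\}. \tag{14}$$

*A lower bound for $s$.* In both parts $g$, $g'$ and the trends are linearly independent as distributions on $(0,1)$. Choose two smooth functions $\chi$ of compact support, orthogonal to the trends, for which $(\langle g,\chi\rangle,\langle g',\chi\rangle)$ equals $(1,0)$ and $(0,1)$ respectively. Adding $o(1)$ multiples of fixed test functions makes the orthogonality exact on the grid. Take inner products with (12) and sum by parts to obtain

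$$\mu(1+|\gamma|)\le C\ell|s|. \tag{15}$$

*Trial values.* Put $\Omega=1-2\varphi$. In part (i) take $\lambda=\lambda_*=(4\mu^2n_1^2/\Omega)^{1/3}$. Choose a constant $\gamma$ and a trend so that the right side of (12) is $\xi[n_1e_1+o(1)]$ in $L^2$, and take $s_0=0$. Then $|s|\le\mu[n_1+o(1)]/\lambda_*$.

In part (ii) take $\lambda=\lambda_*=\mu/\Omega^{1/2}$, $\gamma=0$ and $s=\xi k$, where $k_u=\theta^{u-u_0}I\{u\ge u_0\}$. Then $|s|^2\sim\mu^2/(2\lambda_*)$.

In both parts $\lambda_*$ is $o(T)$ and $O(\mu)$, and exceeds a positive power of $T$. The determinant factor in the likelihood lies between 1 and $(T+1)^{1/T}$, so it affects the comparison by only $O(\log T)$. By (14), the fitted value satisfies

$$Q\le[\tfrac34+o(1)]\,\Omega\lambda_*\ \text{ in (i)},\qquad Q\le[1+o(1)]\,\Omega\lambda_*\ \text{ in (ii)}. \tag{16}$$

*Localization.* Suppose $\lambda\le\mu^{1/3}$. Then (15) gives $|s|\ge\mu^{2/3}/C$ and

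$$|z|\le(1+|\gamma|)\ell^{1/2}\le C|s|\mu^{-1/2}.$$

Hence $Q\sim|s|^2\gg\lambda_*$, contrary to (16). So $\lambda>\mu^{1/3}$ at the fit, and the error in (14) is $o(|s|^2+z^2)+\tilde O(1)$.

By (15) and $\lambda\le2T$,

$$\lambda^{1/2}=z+\gamma\lambda^{-1/2}\le|z|+2C|s|/\xi.$$

By (11), the third term of (14) is therefore at most $C'\epsilon_0(|s|^2+z^2)$ in absolute value. For small $\epsilon_0$ we obtain $Q\ge(|s|^2+z^2)/4-\tilde O(1)$, and so $|s|^2+z^2=O(\lambda_*)$. Now (15) gives

$$(1+|\gamma|)/\lambda=O(\lambda_*^{1/2}/\mu)\to0. \tag{17}$$

Thus $z^2\sim\lambda$, $\lambda=O(\lambda_*)$ and $\theta\to1$. Consequently $\hat\sigma\to1$ and

$$Q=|s|^2+\Omega\lambda/2+o(\lambda_*). \tag{18}$$

*Part (i).* Here $\mu\asymp\lambda_*^{3/2}$, so (17) implies $\gamma=O(1)$ and $\lambda\asymp\lambda_*$. Also $\bar s=\lambda s/\xi$ is bounded in $L^2$. Consider a subsequence along which $\gamma$ converges, $\lambda/\lambda_*\to l$, and $\bar s$ converges weakly.

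Testing (12) against smooth $\chi$ of compact support orthogonal to the trends shows that $P\bar s$ converges weakly to $P(g'+\gamma g)$. In particular $\langle\bar s,e_1\rangle\to n_1$. From (16) and (18),

$$\frac{\limsup\|\bar s\|^2}{4l^2n_1^2}+\frac l2\le\frac34.$$

But $1/(4l^2)+l/2\ge3/4$, with equality only at $l=1$. Hence $l=1$ and $\|\bar s\|\to n_1$, so $\bar s\to n_1e_1$ strongly.

The partial sums of $X$ are bounded by $\lambda^{-1}\max_n|\sum_0^n\eta_u|$. Therefore $\|R-s\|_*=O_p(T^{-1/2})$. Since $\mu n_1/\lambda_*=(\Omega n_1\mu/4)^{1/3}\to\infty$, the expansion follows. The statement about $\mathcal C$ follows as in Theorem 2(iii).

*Part (ii).* The general solution of (12) is

$$s=\xi(1-\gamma/\lambda)k+[(\xi\gamma/\lambda)g_T+A_1]+A_2\theta^u.$$

As $\lambda\to\infty$, the spaces spanned by $k$, by $\{1,g_T\}$ and by $\theta^u$ become orthogonal. The first term has squared length asymptotic to $\mu^2/(2\lambda)$. Moreover $\mu^2/(2\lambda)+\Omega\lambda/2\ge\Omega\lambda_*$, with equality only at $\lambda_*$.

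By (16) and (18), it follows that $\lambda\sim\lambda_*$ and $Q\sim\Omega\lambda_*$, and that the other two terms of $s$ have squared length $o(\mu)$. Their entries are then uniformly $o(\xi)$. Together with (13) this gives $\max|x_u-\xi k_u|=o(\xi)$. In particular $\max|R_u|=o_p(T^{1/2})$.

Put $C_n=T^{-1/2}\sum_0^nR_u$. For fixed $\theta$, the vector $R$ is the shortest element of an affine space that contains $Y$ plus any constant (take $\rho=\theta$). Hence $R\cdot\mathbf 1=0$ and $R\cdot(Y-R)=0$. The first equation says that $C_T=0$. The second gives

$$\xi R\cdot g_T=R\cdot x=Q-\eta\cdot x=[\Omega+\varphi+o(1)]\lambda_*.$$

Thus $C_{u_0}\to-(1-\varphi)/\Omega^{1/2}$.

Now sum (10) over $u\le n$ and divide by $\xi$. For some $A_3$ not depending on $n$, we get, uniformly in $n$,

$$(\lambda/\mu)C_n=g_T(n)-k_n+\gamma[(n/T-t_0)^++o_p(1)]-A_3n/T+o_p(1).$$

The equations for $n=u_0$ and $n=T$ form a system for $\gamma$ and $A_3$ with a nonsingular limit, so both converge. It follows that $C_n+\Omega^{1/2}k_n$ is asymptotically linear on each side of $u_0$. On the left it runs from 0 to $-(1-\varphi)/\Omega^{1/2}$. On the right it runs from $-\varphi/\Omega^{1/2}$ to 0.

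Since $k_n$ decreases from 1 to $o(1)$ within $o(T)$ steps, and $|\varphi|<1-\varphi$, we conclude that $\max|C_n|\to(1-\varphi)/\Omega^{1/2}$. ∎

## 5. Confidence Regions with a Truncated Estimator.

We return to the first order autoregression. Let $0<\delta_T\to0$, replace $\hat\rho$ by

$$\tilde\rho=\min(\hat\rho,1-\delta_T),$$

and mark the resulting quantities with a tilde. Such truncation is used in long run variance estimation, with a fixed bound by Andrews and Monahan (1992) and with $\delta_T=T^{-1/2}$ by Sul, Phillips and Choi (2005).

Under (N) and $\xi=0$ the truncation is inactive with probability tending to one, so the limiting false positive rate is unchanged.

**Theorem 4.** (i) Assume (N) and (S$_1$). If $T\delta_T\to\infty$, then for every sequence of amplitudes with $\mu\to\infty$,

$$T^{1/2}\tilde R/\tilde\sigma=A_T[e_0+o_p(1)]$$

in $\|\cdot\|_*$, where $A_T\to\infty$ in probability. If $T\delta_T$ is bounded, the left side is $O_p(1)$ at $\xi=T^{1/2}$.

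(ii) In model (2), suppose that $T\delta_T^2\to\infty$, $\mu\to\infty$ and $\xi^2\tau^3/3\to S\in[0,\infty]$. Then $\tilde\Lambda$ converges in law to $H\chi_1^2$, where

$$H=\frac{(1-\rho_*)^2(1+\rho)}{(1-\rho)^2(1+\rho_*)}\le1,\qquad1-\rho_*=\frac{1-\rho}{1+(1-\rho^2)S}.$$

Hence $\tilde{\mathcal C}$ has at least its nominal asymptotic coverage along every sequence with $\mu\to\infty$. For $S<\infty$ the same limit holds without truncation.

*Proof.* Since $1-\hat\rho=-\langle P\Delta Y,PBY\rangle/\|PBY\|^2$, (6) gives

$$1-\hat\rho=\frac{\frac12\mathbb E(\Delta\eta_0)^2+o_p(1)+O_p(\xi^2/T)}{[1+o_p(1)](\mathbb E\eta_0^2+\xi^2n_0^2)}. \tag{19}$$

With $\tilde a=1-\tilde\rho$, the residual is

$$\tilde R=\tilde a\xi G_0+(1-\tilde a)\xi G_1/T+\tilde aN_0+(1-\tilde a)N_1. \tag{20}$$

Suppose $T\delta_T\to\infty$. Then $\mu\tilde a\to\infty$: this follows from (19) when $\xi=o(T^{1/2})$, and from $\tilde a\ge\delta_T$ when $\xi/T^{1/2}$ is bounded away from zero. So the first term of (20) dominates in $\|\cdot\|_*$. By (7), $\tilde\sigma\asymp1+\tilde a\xi$, and therefore $A_T=\mu\tilde an_0/\tilde\sigma\to\infty$.

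If $T\delta_T$ is bounded and $\xi=T^{1/2}$, then $\tilde a=O_p(1/T)$ by (19). Now (20) and (7) prove the rest of (i).

For (ii), note that $g_T=f_{t_0}+O(1/T)$ uniformly. By (20),

$$\tilde Z_t=A\langle h_{t_0},h_t\rangle+U_t,\qquad U_t=(\tilde a/\tilde\sigma)T^{1/2}\langle\eta,h_t\rangle+\langle W,h_t\rangle,$$

where $A\sim A_T$ and $\|W\|_*=O_p(T^{-1/2}\delta_T^{-1})+o_p(1)\to0$.

The map $t\mapsto h_t$ is Lipschitz, and its right derivative $\dot h_t$ is bounded in $\|\cdot\|_V$. By Donsker's theorem, $T^{1/2}\langle\eta,\dot h_t\rangle$ converges to a continuous Gaussian process, whose variance at $t_0$ is $\kappa_1^2/(1-\rho)^2$. Also

$$1-\langle h_{t_0},h_t\rangle=\tfrac12\|h_t-h_{t_0}\|^2\sim\tfrac12\kappa_1^2(t-t_0)^2$$

as $T\to\infty$ and $t\to t_0$.

The maximizer is consistent by (i), and so it lies within $O_p(1/A)$ of $t_0$. Uniformly for bounded $y$,

$$A(\tilde Z_{t_0+y/A}-\tilde Z_{t_0})=y\dot U_{t_0}-\kappa_1^2y^2/2+o_p(1).$$

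Maximizing over $y$ yields $\tilde\Lambda=\dot U_{t_0}^2/\kappa_1^2+o_p(1)$.

If $S<\infty$, then (19) gives $\hat\rho\to\rho_*<1$, so the truncation is inactive. In that case

$$\tilde\sigma^2\to[(1-\rho^2)^{-1}+S](1-\rho_*^2)=(1+\rho_*)/(1+\rho),$$

which gives the value of $H$. If $S=\infty$, then $\tilde a/\tilde\sigma\to0$ and $H=0$. ∎

**Remarks.** (i) For bounded amplitudes with $\mu\to\infty$, and with $\rho$ estimated under the null hypothesis, the conjectured $\chi_1^2$ limit holds exactly when $\xi\to0$. For fixed $\xi>0$ the region is conservative. For $\xi/T^{1/2}\to\infty$ its coverage tends to zero, by Theorem 2.

(ii) The choice $\delta_T=T^{-1/2}$ restores consistency but not coverage. If $\xi/T^{1/2}\to\infty$, the preceding calculation gives $W\to Pg'/n_0$ and $\dot U_{t_0}\to-\kappa_1^2$. Hence $\tilde\Lambda\to3/(4\tau^2)\ge12$. A choice such as $\delta_T=T^{-1/3}$ satisfies both parts of the theorem.

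## 6. Discussion.

A noise model fitted under the hypothesis of no change uses its parameters to remove the signal. An autoregression removes one derivative at a time as the amplitude grows. An ARMA(1,1) filter with both roots near one removes low frequencies while leaving the noise almost untouched, so it acts on much smaller signals. For a single change of slope, both lead to the same factor of three in the odds.

Theorems 1–3 concern a noise model that is fitted once, to all the data. If an AR(1) coefficient is refitted for every $t$, the likelihood ratio is a monotone function of $Z_t^2/(1-\langle E,h_t\rangle^2)$, with $E$ as in Proposition 3. With exactly one knot the denominator tends to zero at $t_0$, and Theorem 2 does not apply to this statistic. With two or more knots the denominator stays away from zero, and Corollary 1 shows that this statistic also remains bounded when $\xi\asymp T^{1/2}$.

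The numerical values given above come from the limit formulas, and we have not studied their accuracy in small samples. We have also not treated autoregressive orders that grow with $T$, the stationary ARMA likelihood, or the largest correlation for which Theorem 3 holds.
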